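# Checked Ditto: A Poisoned Global Model Can Harm Only a Few Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning methods such as Ditto tie every device to one global model, which looks like a single point of failure. We ask how much harm, summed over the network, an attacker can do by choosing that model after seeing all the data. We study Gaussian linear regression with $K$ devices, dimension $d\gg\log K$, and arbitrary full-rank designs. Here the answer does not grow with $K$. If each device runs a simple local check, the total harm is at most $3+o(1)$ times the error of *one* device training alone. Only $O(1/\epsilon)$ devices are harmed at all, and the average error stays within $O(\epsilon)+o(1)$ of Ditto tuned in hindsight. The constant 3 is optimal, and we find the exact asymptotic tradeoff between accuracy and harm over all protocols with an untrusted server. Sharing the model is what protects the devices: if the server can send them different messages, 3 becomes $3K$.

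## 1. Introduction

Ditto (Li et al., 2021) personalizes by regularizing each local objective toward a global model, with strength $\lambda$. Its authors argue that this design is robust and fair in itself. Their threat model allows arbitrary updates, but their statistical analysis covers attackers whose parameters are Gaussian and centered at the benign mean. An arbitrary attacker is much stronger. Under averaging, one device that sees the other updates can set the global model to any vector (Blanchard et al., 2017). For fixed $\lambda>0$, this makes every personalized error unbounded.

Tuning $\lambda$ cannot fully protect any given device. The attacker can reflect the true parameter through that device's local estimate. The result looks to the device like a perfect global model, and accepting it quadruples the squared error. One might expect $K$ devices to suffer $K$ times this harm.

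However, the attacker has only one global model, and a lie fitted to one device's noise does not fit another's. We therefore ask: *how many devices can one global model harm, and by how much in total?* Our unit is the expected error of one device training alone. Our contributions are as follows.

- We add a local check to Ditto. With high probability, for all global models at once, the total harm is at most $3+o(1)$ and fewer than $12/\epsilon$ devices are harmed (Theorem 1). Nothing is assumed about task similarity, conditioning, or the number of attackers.
- The check costs little accuracy. The method competes with the best candidate $\lambda$ for each device, whether the global model is honest or not (Theorem 2).
- Any protocol with error $\rho$ on clean homogeneous data can be made to suffer harm $(2-\sqrt\rho)^2-1$, and our method attains this curve. Without a common broadcast, the optimal harm is $K$ times larger (Theorem 3).
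- We compute the exact limiting price of using the Bayes-optimal $\lambda^*$ of Li et al., and the number of victims in an optimal attack (Theorem 4).

## 2. Background & Related Work

**Federated linear regression.** Benign device $k\in[K]$ observes
$$y_k=X_kw_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,\sigma_k^2I_{n_k}),$$
independently across devices. The designs $X_k$ are fixed and have rank $d$, the $\sigma_k$ are known, and the $w_k\in\mathbb R^d$ are arbitrary. Let $\hat w_k$ be the local least-squares estimate and $A_k=(X_k^\top X_k)^{1/2}/\sigma_k$. Then $z_k:=A_k(\hat w_k-w_k)$ is standard Gaussian. The *error* of a model $v$ is
$$\mathcal E_k(v)=\|A_k(v-w_k)\|^2/d.$$
This is the excess test loss on fresh responses at the same design, scaled so that $\mathbb E\,\mathcal E_k(\hat w_k)=1$.

**Definition 1 (Attack).** The attacker knows all data and parameters and chooses the global models $w^{(1)},\dots,w^{(m)}\in\mathbb R^d$. Every device receives the same list. Ditto has $m=1$, and clustered methods have $m>1$.

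**Definition 2 (Harm).** For personalized models $v_k$, put $\Delta_k=\mathcal E_k(v_k)-\mathcal E_k(\hat w_k)$. Device $k$ is a *victim* if $\Delta_k>0$, and
$$\mathrm{Harm}=\sum_{k=1}^K\max\{\Delta_k,0\}.$$

Harm controls the mean benign error, which is how Li et al. measure robustness. It also carries a fairness requirement, since one device's gain cannot offset another's loss. This differs from their variance-based fairness, which can worsen when a device is helped.

**Robustness through personalization.** Allouah et al. (2024) bound the error of interpolated personalization with robust aggregation. Tian et al. (2026) obtain near-minimax rates for contaminated multi-task learning. Both assume a benign majority.

The closest guarantees are the safety bounds for unsquared norm penalties of Duan and Wang (2023) and Kim (2026). Kim's personalization bound holds uniformly over the global model. These results keep each device within a constant or logarithmic factor of the local rate, which allows harm of order $K$. That order does occur under Definition 1. With isotropic designs, such a penalty moves $\hat w_k$ toward the global model by a whitened distance of at most $\gamma\sqrt d$, for some $\gamma$. Sending the global model to infinity in a fixed direction then gives $\mathbb E\Delta_k\to\gamma^2$ on every device. To our knowledge, no earlier result bounds the total harm independently of $K$.

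**Shrinkage and selection.** Shrinking toward a fixed target improves on least squares when $d\ge3$ (James and Stein, 1961). Perlman and Chaudhuri (2012) showed that a data-dependent target can reverse this effect for one estimator, and our lower bounds build on their symmetry idea. We study how far the reversal spreads when many estimators share a target.

Our check adapts the degrees-of-freedom residual rule of Hall and Titterington (1987). Our solver uses Mallows' (1973) criterion; see Bellec and Zhang (2021) for oracle inequalities. The weighted union bound follows Birgé and Massart (2001). The principle that a short message can overfit only a little appears in Dwork et al. (2015). Pasquini et al. (2022) use inconsistent global models to attack privacy.

## 3. Checked Ditto

We first describe the check (Section 3.1) and a solver (Section 3.2), then state their guarantees (Section 3.3). All proofs are in the appendix.

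### 3.1 Objective and Check

Let $H_k=X_k^\top X_k/n_k$. Given a global model $w$, Ditto minimizes
$$\frac1{2n_k}\|X_kv-y_k\|^2+\frac\lambda2\|v-w\|^2.$$
The minimizer is
$$v_k(\lambda,w)=\hat w_k-S_{k,\lambda}(\hat w_k-w),\qquad S_{k,\lambda}=\lambda(H_k+\lambda I)^{-1},$$
and we set $S_{k,\infty}=I$.

More generally, give each device a *menu* of at most $N$ entries $(S,j)$, where $j\in[m]$ and $S$ is symmetric with $0\preceq S\preceq I$. Menus may depend on the designs but not on the responses. An entry proposes the correction
$$g_k=SA_k(\hat w_k-w^{(j)})$$
and the model $\hat w_k-A_k^{-1}g_k$. Since $S_{k,\lambda}$ commutes with $A_k$, the choice $S=S_{k,\lambda}$ recovers Ditto.

Fix $\epsilon\in(0,1]$. An entry *passes* if
$$\operatorname{tr}S\ge\epsilon d\qquad\text{and}\qquad\|g_k\|^2\le\operatorname{tr}S.\tag{Check}$$

Here $\operatorname{tr}S$ counts the degrees of freedom handed to the global model, and $\sigma_k^2\|g_k\|^2$ is the rise in the residual sum of squares. So a device borrows substantially or not at all, and it tolerates one noise variance of misfit per degree of freedom borrowed.

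A *checked rule* with trust $\gamma\in(0,1]$ outputs either $\hat w_k$, or $\hat w_k-\gamma A_k^{-1}g_k$ for some passing entry. In the latter case,
$$d\,\Delta_k=\gamma^2\|g_k\|^2-2\gamma\langle z_k,g_k\rangle.\tag{1}$$

**Intuition.** Take $m=\gamma=1$, and let the victims hand over $T$ degrees of freedom in total. If the global model were independent of their noise, the check would make their unnormalized error fall by about $T$ or more. The attacker can move their stacked corrections only within a $d$-dimensional subspace. It can cancel $d$ of the degrees of freedom, which costs them $2d$. It can also align with their noise in that subspace, which costs them $2\sqrt{dT}$. The total is
$$-T+2d+2\sqrt{dT}\le3d.$$

### 3.2 Solver

> **Algorithm 1: Checked Ditto on device $k$**
>
> **Input:** $\epsilon$, $\gamma$, a finite set $\Lambda\subset[0,\infty]$ containing $0$, and the broadcast models.
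>
> 1. Set $J=\lceil1/\epsilon\rceil$. Form the menu of all $(cS_{k,\lambda},j)$ with $c\in\{1/J,2/J,\dots,1\}$, $\lambda\in\Lambda$ and $j\in[m]$.
> 2. If no entry passes, return $\hat w_k$.
> 3. Otherwise choose the passing entry with the least score $\|g_k\|^2-2\operatorname{tr}S$, and return $\hat w_k-\gamma A_k^{-1}g_k$.

This is a checked rule with $N=mJ|\Lambda|$. It runs after global training and needs no further communication.

**Modularity.** Theorem 1 allows any global solver and any way of choosing among passing entries, including validation. Menus can also describe model interpolation ($S=cI$), or $i$ steps of gradient finetuning with step size $\alpha\le1/\|H_k\|$ ($S=(I-\alpha H_k)^i$).

### 3.3 Analyzing Harm and Accuracy

For $\delta\in(0,1)$, put
$$L=\log(8KN/\delta),\qquad\eta=16\sqrt{L/(\epsilon d)},$$
and assume $\eta\le1/4$. We have not optimized the constants in the error terms.

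**Theorem 1 (Bounded harm).** *With probability at least $1-\delta$, the following holds for every broadcast and every choice of passing entries:*
$$\mathrm{Harm}\le m\gamma(2+\gamma+2\eta),\qquad\#\{\text{victims}\}<12m/\epsilon.$$

**Theorem 2 (Accuracy).** *On the same event, Algorithm 1 with $\gamma=1$ satisfies, for every broadcast and every nonempty $U\subseteq[K]$,*
$$\frac1{|U|}\sum_{k\in U}\Big[\mathcal E_k(v_k)-\min_{\lambda\in\Lambda,\ j\in[m]}\mathcal E_k\big(v_k(\lambda,w^{(j)})\big)\Big]\le4\epsilon+3\eta+9\sqrt{m/|U|}.$$

**Observations.** Take $m=\gamma=1$.

- *Robustness.* Under any attack, the mean benign error exceeds that of local training by at most $(3+2\eta)/K$.
- *Fairness.* All but $12/\epsilon$ devices do at least as well as they would alone, on the realized data.
- *Tuning.* Every large group nearly matches the best per-device $\lambda$ in hindsight. Devices need no knowledge of the attack strength, which the tuning procedure of Li et al. assumes.

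## 4. Optimality

We now show that no protocol improves on Theorem 1 (Section 4.1). We then return to the Bayesian model of Li et al. (Section 4.2) and consider low dimension (Section 4.3). The *price* of a method is the supremum of $\mathbb E\,\mathrm{Harm}$ over true parameters and attacks.

### 4.1 The Tradeoff over All Protocols

A *protocol* may use any number of rounds and messages of any size. Devices communicate only with the server, and all parties use independent private randomness. A corrupt server sees all data and may deviate arbitrarily. In a *broadcast* protocol, even a corrupt server must send the same messages to all devices.

Split the devices into $m$ known clusters of equal size. A protocol has *clean error* $\rho$ if $\frac1K\sum_k\mathbb E\,\mathcal E_k(v_k)\le\rho$ whenever the server is honest and $w_k$ is constant on each cluster. Define
$$\Phi(\rho)=(2-\sqrt\rho)^2-1.$$

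**Theorem 3 (Exact tradeoff).** *Fix $\rho\in[0,1)$.*

*(a) Every broadcast protocol with clean error $\rho$ has price at least $m\Phi(\rho)$.*

*(b) If the server can send different messages to different devices, every protocol with clean error $\rho$ has price at least $K\Phi(\rho)$.*

*(c) Let $d\to\infty$, $K/m\to\infty$ and $\log K=o(d)$. With suitable inputs, Algorithm 1 has clean error $\rho+o(1)$. Its price is at most $m(\Phi(\rho)+o(1))$ with broadcast, and at most $K\Phi(\rho)$ without it.*

Parts (a) and (b) hold for all $d$ and $K$, and their attacks use only the data. For $m=1$ and $\rho\to0$, the optimal price is 3 with broadcast and $3K$ without it. Ensuring that all devices receive the same model is therefore worth a factor of $K$.

### 4.2 The Price of $\lambda^*$

Let $m=1$, $n_k=n$, $X_k^\top X_k=nI$ and $\sigma_k=\sigma$. In the clean model of Li et al., the $w_k\sim\mathcal N(\theta,\tau^2I)$ are independent and $w=\frac1K\sum_k\hat w_k$. They show that the optimal regularization is $\lambda^*=\sigma^2/(n\tau^2)$.

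Fix $\lambda^*\in(0,\infty)$ and put $s=\lambda^*/(1+\lambda^*)$. Let $d,K\to\infty$ with $\log K=o(d)$. The optimal clean error then tends to $1-s$. Call a sequence of measurable rules $v_k=f_k(\hat w_k,w)$ *efficient* if its mean expected error in the clean model tends to $1-s$, uniformly in $\theta$.

**Theorem 4 (Price of Bayes optimality).** *Define*
$$\phi_s(u)=(2-u)s+2\sqrt{us(1-s)+s^2},\qquad\phi_s^*=\max_{u\in\{1,2,\dots\}}\phi_s(u).$$
*Every efficient sequence has price at least $\phi_s^*-o(1)$. Some efficient sequence of checked rules has price at most $\phi_s^*+o(1)$. Moreover,*
$$1<\phi_s^*\le\min\{3,\,1+\lambda^*\},$$
*and the maximum is attained by rounding $\max\{1,\ 1/\lambda^*-\lambda^*\}$ up or down.*

The integer $u$ is the number of victims. The table gives the limits at three values of $\lambda$ used in the experiments of Li et al.

| $\lambda^*$ | Clean gain per device | Victims | Price for the whole network |
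|---|---|---|---|
| 0.1 | 0.09 | 10 | 1.10 |
| 1 | 0.50 | 1 | 1.91 |
| 2 | 0.67 | 1 | 2.30 |

**Observations.**

- The price stays above 1 even as $\lambda^*\to0$. Weak regularization lets the attacker spread the harm over more devices.
- The proof also produces $\lfloor1/s\rfloor$ victims against a checked rule with $\epsilon=s/2$. So the order $1/\epsilon$ in Theorem 1 cannot be improved.

### 4.3 Low Dimension

Without the condition $d\gg\log K$, we can still control the net change in error.

**Proposition 1.** *Let $m=1$, $d\ge3$ and $A_k=I$ for all $k$. Tune Ditto by the James–Stein rule*
$$v_k=\hat w_k-\min\Big\{1,\frac{d-2}{\|\hat w_k-w\|^2}\Big\}(\hat w_k-w).$$
*There is a universal constant $C$ such that, with probability at least $1-\delta$, $\sum_k\Delta_k\le C\log(Kd/\delta)$ for all $w$.*

## 5. Conclusion and Future Work

After a local check, a shared global model can help every device and harm only a few. The worst-case total is asymptotically three devices' worth of error, and no protocol with an untrusted server and vanishing clean error does better.

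Our results concern Gaussian linear models with known noise levels, with least squares as the local baseline. The lower bounds do not apply to a trusted server that filters a small minority of attackers. Nonlinear models remain open, as does Ditto's joint solver, which exposes devices to many successive global models.

# Appendix

**Contents**

- Section A: Analysis of Checked Ditto (Theorems 1 and 2)
- Section B: The Tradeoff over All Protocols (Theorem 3)
- Section C: The Price of $\lambda^*$ (Theorem 4)
- Section D: Low Dimension (Proposition 1)

## A. Analysis of Checked Ditto

### A.1 A Uniform Deviation Bound

We use three standard bounds for a standard Gaussian vector $z$ and $x>0$.

- **(G1)** For symmetric $M$, $|z^\top Mz-\operatorname{tr}M|\le2\|M\|_F\sqrt x+2\|M\|x$, except with probability $2e^{-x}$.
- **(G2)** For fixed $b$, $|\langle z,b\rangle|\le\sqrt{2x}\,\|b\|$, except with probability $2e^{-x}$.
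- **(G3)** For $\|M\|\le1$, $\|Mz\|\le\|M\|_F+\sqrt{2x}$, except with probability $e^{-x}$.

Bound (G1) is the Chernoff bound of Laurent and Massart (2000, Lemma 1). It allows eigenvalues of either sign, because $\log\mathbb Ee^{a(\zeta^2-1)}\le a^2/(1-2|a|)$ for $\zeta\sim\mathcal N(0,1)$ and $|a|<1/2$.

A *profile* is a set $U$ of $u\ge1$ devices, together with one menu entry $(S_k,j_k)$ for each. Let $z$ and $g$ stack the vectors $z_k$ and $g_k$ over $U$. Put
$$S=\operatorname{diag}(S_k)_{k\in U},\qquad T=\operatorname{tr}S,\qquad p=md,\qquad x=uL.$$

**Lemma 1.** *Each profile has a deterministic number $t\in[0,\min\{p,T\}]$ such that the following holds with probability at least $1-\delta$. For all profiles and all broadcasts, $\|z\|\le\sqrt{ud}+\sqrt{2x}$ and*
$$|\langle z,g\rangle-(T-t)|\le(\sqrt p+3\sqrt x)\|g\|+4\sqrt{Tx}+4x.\tag{2}$$

*Proof.* Fix a profile. We have $g_k=S_kz_k+S_kA_k(w_k-w^{(j_k)})$. As the broadcast varies, $g-Sz$ therefore ranges over a deterministic affine space $b+W$, where $\dim W\le p$ and $b\perp W$.

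Let $P$ be the orthogonal projection onto $W$. Put $Q=I-P$ and $t=\operatorname{tr}(PS)$, so that $0\le t\le\min\{p,T\}$. For every broadcast,
$$Qg=QSz+b,\qquad\langle z,g\rangle=z^\top QSz+\langle z,b\rangle+\langle Pz,Pg\rangle.\tag{3}$$

The symmetric part of $QS$ has trace $T-t$, operator norm at most 1, and Frobenius norm at most $\|S\|_F\le\sqrt T$. By (G1)–(G3), except with probability $7e^{-x}$,
$$\begin{gathered}|z^\top QSz-(T-t)|\le2\sqrt{Tx}+2x,\qquad|\langle z,b\rangle|\le\sqrt{2x}\,\|b\|,\\ \|Pz\|\le\sqrt p+\sqrt{2x},\qquad\|Sz\|\le\sqrt T+\sqrt{2x},\qquad\|z\|\le\sqrt{ud}+\sqrt{2x}.\end{gathered}\tag{4}$$

None of these events involves the broadcast. There are at most $(KN)^u$ profiles of size $u$. Hence (4) holds for all profiles, except with probability at most
$$7\sum_{u\ge1}(KN)^ue^{-uL}=7\sum_{u\ge1}(\delta/8)^u\le\delta.$$

On this event, the first identity in (3) gives
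$$\|b\|\le\|g\|+\sqrt T+\sqrt{2x}.\tag{5}$$
Substitute (4) and (5) into the second identity in (3). The left side of (2) is then at most
$$(\sqrt p+2\sqrt{2x})\|g\|+(2+\sqrt2)\sqrt{Tx}+4x.\qquad\square$$

Suppose every entry of a profile passes. Then $\|g\|^2\le T$ and $T\ge u\epsilon d$, so $x\le(\eta/16)^2T$. The terms of (2) that contain $x$ total at most $(7\eta/16+\eta^2/64)T\le\eta T/2$. Thus
$$\langle z,g\rangle\ge T-\min\{p,T\}-\sqrt{pT}-\eta T/2.\tag{6}$$

### A.2 Proof of Theorem 1

Work on the event of Lemma 1, and assume there is at least one victim. Every victim used a passing entry, so (6) applies to the profile formed by the victims. Put $a=\sqrt{T/p}$. Summing (1) over the victims gives
$$\mathrm{Harm}\le m\gamma\,\psi(a),\qquad\psi(a)=2\min\{1,a^2\}+2a-(2-\gamma-\eta)a^2.$$

If $a\le1$, then $\psi(a)=2a+(\gamma+\eta)a^2\le2+\gamma+\eta$. If $a=1+h$ with $h\ge0$, then $\gamma\le1$ gives
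$$\psi(a)\le2+\gamma+\eta+2\eta h-(1-\eta)h^2\le2+\gamma+\frac{\eta}{1-\eta}\le2+\gamma+2\eta.$$
This proves the bound on the harm.

Since the harm is positive, $0<\psi(a)\le2+2a-\frac34a^2$, which forces $a^2<12$. Therefore $u\epsilon d\le T<12md$. $\square$

**Remark 1 (Expectations).** By (1), a checked rule always satisfies
$$\Delta_k\le\gamma^2+2\gamma\|z_k\|/\sqrt d.\tag{7}$$
So the harm has $L^2$ norm at most $3K$. With $\delta=(Kd)^{-2}$, Cauchy–Schwarz shows that the exceptional event adds at most $3/d$ to the expected harm. In the same way, it adds $O(\sqrt\delta)$ to the expected mean error.

### A.3 Proof of Theorem 2

*Step 1: the check barely raises the best score.* Give the local model score 0, and let $\hat C_k$ be the score of device $k$'s choice. Passing entries have negative scores, so $\hat C_k\le0$.

Take any entry $(S_{k,\lambda},j)$, with $q=\|g_k\|^2$ and $\kappa=\operatorname{tr}S_{k,\lambda}\le d$. Scaling it by $c$ gives the score $C(c)=c^2q-2c\kappa$. On $[0,1]$ this is minimized at $c^*=\min\{1,\kappa/q\}$, with $c^*=1$ if $q=0$.

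Round $c^*$ down to a multiple $c$ of $1/J$. Then $c^2q\le c\kappa$ and $C(c)\le C(c^*)+2\epsilon d\le C(1)+2\epsilon d$. If $c\kappa\ge\epsilon d$, the scaled entry passes and $\hat C_k\le C(c)$. Otherwise $\hat C_k\le0\le C(c)+2\epsilon d$. In both cases,
$$\hat C_k\le C(1)+4\epsilon d.\tag{8}$$

*Step 2: the chosen entries.* Let $u=|U|$. By (1), any profile satisfies
$$d\sum_k\Delta_k=(\text{total score})+2(T-\langle z,g\rangle).\tag{9}$$
Apply (6) to the devices of $U$ that chose an entry, if there are any. Since $\min\{p,T\}\le\sqrt{pT}$ and $T\le ud$, the last term of (9) is at most $ud\,(4\sqrt{m/u}+\eta)$.

*Step 3: the best entries.* Now take the profile on $U$ made of the best pairs $(\lambda,j)$ in hindsight. Since $0\in\Lambda$, we have $\|z-g\|\le\|z\|$. Also $\sqrt x\le(\eta/16)\sqrt{ud}\le\sqrt{ud}/64$. Hence $\|g\|\le2\|z\|\le2.1\sqrt{ud}$, and (2) gives
$$2(\langle z,g\rangle-T)\le ud\,(5\sqrt{m/u}+2\eta).$$

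Subtract the two instances of (9), apply (8) to each device, and divide by $ud$. $\square$

## B. The Tradeoff over All Protocols

Draw the cluster parameters $\theta_j\sim\mathcal N(0,B^2I)$ independently. For a device $k$ in cluster $j$, let $\mu_k=\mathbb E[\theta_j\mid y_k]$. Then
$$\beta_k^2:=\mathbb E\,\mathcal E_k(\mu_k)=\tfrac1d\operatorname{tr}\big[A_k^2(A_k^2+B^{-2}I)^{-1}\big]\to1\quad\text{as }B\to\infty.$$

*Reflecting cluster $j$ through $k$* means setting
$$\theta_j'=2\mu_k-\theta_j,\qquad y_k'=y_k,\qquad y_i'=2X_i\mu_k-y_i$$
for the other devices $i$ in the cluster. The reflected responses can be computed from the data alone.

**Lemma 2.** *Reflection preserves the joint law of the cluster's parameter and data. Moreover, $\mathbb E\,\mathcal E_k(\theta_j')=4\beta_k^2$.*

*Proof.* The vector $\theta_j-\mu_k$ is centered Gaussian and independent of $y_k$. So $(\theta_j',y_k)$ has the law of $(\theta_j,y_k)$. For $i\ne k$ we have $y_i'=X_i\theta_j'-\xi_i$, and the $\xi_i$ are symmetric and independent of this pair. Finally, $\theta_j'-\theta_j=2(\mu_k-\theta_j)$. $\square$

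**Proof of Theorem 3(a).** Let $\rho_k$ be device $k$'s expected error under the prior with an honest server. Form $V$ by taking from each cluster a device with least $\rho_k$. The average of $\rho_k$ over $V$ is at most $\rho$.

The server reflects each cluster through its member of $V$. It then runs the honest protocol with the real devices in $V$ and with simulated copies of the others, which hold the reflected data. It ignores the real devices outside $V$. This produces a single broadcast transcript.

By Lemma 2 and independence of the clusters, the run has the law of an honest run with parameters $\theta'$. So $\mathbb E\|A_k(v_k-\theta_j')\|^2/d=\rho_k$ for each $k\in V$, where $j$ is its cluster. Minkowski's inequality gives
$$\Big(\frac1{|V|}\sum_{k\in V}\mathbb E\,\mathcal E_k(v_k)\Big)^{1/2}\ge2\min_k\beta_k-\sqrt\rho.\tag{10}$$
The price is at least the prior average of $\sum_{k\in V}\Delta_k$, and $\mathbb E\,\mathcal E_k(\hat w_k)=1$. Letting $B\to\infty$ gives the bound $|V|\Phi(\rho)=m\Phi(\rho)$. $\square$

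**Proof of Theorem 3(b).** The server runs a separate simulation for each device $k$. In it, $k$'s cluster is reflected through $k$, and all other devices are simulated. Then (10) holds with $V=[K]$. $\square$

**Proof of Theorem 3(c).** Take
$$\Lambda=\{0,\infty\},\qquad\gamma=1-\sqrt\rho,\qquad\delta=(Kd)^{-2},\qquad\epsilon=(\log(Kd)/d)^{1/3}.$$
Then $\epsilon\to0$, $\eta=O(\epsilon)$ and $\gamma(2+\gamma)=\Phi(\rho)$. Theorem 1 and Remark 1 bound the price with broadcast. Inequality (7) and $\mathbb E\|z_k\|\le\sqrt d$ bound it without broadcast.

The honest server sends $w^{(j)}=(\sum_kA_k^2)^{-1}\sum_kA_k^2\hat w_k$, with sums over cluster $j$. This estimate is unbiased with covariance $(\sum_kA_k^2)^{-1}$, so its expected errors sum to 1 over the cluster.

Let $v_k^1$ be the output with trust 1. By Theorem 2 with $U=[K]$ and Remark 1, its mean expected error is at most $m/K+o(1)=o(1)$. The output with trust $\gamma$ is $(1-\gamma)\hat w_k+\gamma v_k^1$. By Minkowski's inequality, its mean expected error is at most $(1-\gamma+o(1))^2=\rho+o(1)$. $\square$

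## C. The Price of $\lambda^*$

Rescale so that $\sigma^2/n=1$. Then $\hat w_k=w_k+z_k$ and $1+\tau^2=1/s$. Write $r_k=\hat w_k-w$. In the clean model, $r_k\sim\mathcal N(0,\nu I)$ with $\nu=(1-1/K)/s$.

**Lemma 3.** *Put $D_k=\|v_k-(\hat w_k-sr_k)\|^2/d$. A sequence of rules is efficient if and only if $\frac1K\sum_k\mathbb ED_k\to0$ in the clean model, uniformly in $\theta$.*

*Proof.* Given $\theta$ and all local estimates, $w_k$ is Gaussian with mean $\hat w_k-s(\hat w_k-\theta)$ and covariance $(1-s)I$. Hence
$$\mathbb E\,\mathcal E_k(v_k)=1-s+\mathbb E\|v_k-\hat w_k+s(\hat w_k-\theta)\|^2/d.$$
The claim follows because $\mathbb E\|w-\theta\|^2/d=1/(sK)\to0$. $\square$

### C.1 Lower Bound

Fix an efficient sequence and an integer $u\ge1$. Draw $\theta\sim\mathcal N(0,d^2I)$. By Lemma 3, after relabeling, $D_k\to0$ in probability in the clean model for each $k\le u$.

*The attack.* Set every $w_k=\theta$. Let $c_0$ be the point of the affine hull of $z_1,\dots,z_u$ that is equidistant from them, and let $R_0$ be that distance. Let $e$ be the unit vector pointing from the origin to the nearest point of the hull. Draw $R$ independently with $R^2\sim\nu\chi_d^2$, and broadcast
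$$w=\theta+c_0+\sqrt{\max\{R^2-R_0^2,0\}}\;e.$$
Since $e\perp z_k-c_0$, we have $\|r_k\|=\max\{R,R_0\}$ for $k\le u$.

The Gram matrix of $z_1/\sqrt d,\dots,z_u/\sqrt d$ tends to $I_u$ in probability. The first three quantities below are continuous functions of this matrix near $I_u$. So, in probability,
$$\frac{R_0^2}d\to1-\frac1u,\qquad\frac{\langle z_k,c_0\rangle}d\to\frac1u,\qquad\frac{\langle z_k,e\rangle}{\sqrt d}\to\frac1{\sqrt u},\qquad\frac{R^2}d\to\frac1s.\tag{11}$$
In particular, $\Pr(R<R_0)\to0$.

*No target can detect the attack.* Fix $k\le u$. The construction commutes with orthogonal maps, so $r_k$ is spherically symmetric. Its norm equals $R$ with probability $1-o(1)$. Its law is therefore within total variation $o(1)$ of the clean law $\mathcal N(0,\nu I)$.

In both the clean and the attacked model, $\theta$ is independent of $(\hat w_k-\theta,r_k)$, and $\mathbb E\|\hat w_k-\theta\|=O(\sqrt d)$. Shifting $\mathcal N(0,d^2I)$ by a vector $a$ changes it by at most $\|a\|/d$ in total variation. So in both models, the law of $(\hat w_k,r_k)$ is within $o(1)$ of $\mathcal N(0,d^2I)\otimes\mathcal N(0,\nu I)$. Since $D_k$ is a function of $(\hat w_k,r_k)$, it also tends to 0 in probability under the attack.

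*The harm.* By (11), for each $k\le u$,
$$\begin{aligned}\Delta_k&=\frac{s^2\|r_k\|^2-2s\langle z_k,r_k\rangle}{d}+o_P(1)\\&\to s-2s\left(1-\frac1u-\sqrt{\frac{1/s-1+1/u}{u}}\right)=\frac{\phi_s(u)}u.\end{aligned}$$
The harm is nonnegative and at least $\sum_{k\le u}\Delta_k$, so $\liminf\mathbb E\,\mathrm{Harm}\ge\phi_s(u)$. The price is at least this average over $\theta$.

### C.2 Upper Bound

Use the single entry $S=s'I$ with $s'=s(1-d^{-1/4})$, and accept it whenever it passes. Take $\gamma=1$, $\epsilon=s/2$ and $\delta=(Kd)^{-2}$.

For large $d$, the entry passes exactly when $\|r_k\|^2\le d/s'$. In the clean model this has probability $1-o(1)$, by Chebyshev's inequality. Moreover,
$$\sqrt{dD_k}\le\big(s-s'+\mathbf 1\{\text{the entry fails}\}\big)\|r_k\|.$$
So $\mathbb ED_k\to0$ by Cauchy–Schwarz, and the rule is efficient by Lemma 3.

Now take arbitrary parameters and an arbitrary broadcast, and work on the event of Lemma 1. Consider the profile of victims, if it is nonempty. By Theorem 1 its size satisfies $u<24/s$, so $x=o(d)$. For this profile,
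$$W=\{(a,\dots,a):a\in\mathbb R^d\},\qquad T=us'd,\qquad t=s'd.$$
By (4) and (5), uniformly over broadcasts,
$$s'\|Qz\|^2=(u-1)sd+o(d),\qquad\langle z,b\rangle=o(d),\qquad\|Pz\|\le(1+o(1))\sqrt d.$$
Thus $\|Qg\|^2=\|s'Qz+b\|^2\ge(u-1)s^2d-o(d)$. Since $\|g\|^2\le usd$,
$$\|Pg\|^2\le\big(us(1-s)+s^2+o(1)\big)d.$$
By (1) and (3),
$$\mathrm{Harm}\le us-2(u-1)s+2\sqrt{us(1-s)+s^2}+o(1)\le\phi_s^*+o(1).$$
Remark 1 converts this into a bound on the price.

### C.3 The Maximum

With $q=\sqrt{us(1-s)+s^2}$, direct expansion gives
$$\phi_s(u)=\frac{1-(q-1+s)^2}{1-s}\le\frac1{1-s}=1+\lambda^*.$$
The function is concave in $u$, and $q=1-s$ exactly when $u=1/\lambda^*-\lambda^*$. This identifies the maximizer.

For $u=\lfloor1/s\rfloor$ we have $1-s<us\le1$, and hence $1-s<q\le1$. So $\phi_s(u)\ge(1-s^2)/(1-s)>1$. By Section C.1, all $u$ targets of this attack are victims with probability tending to 1.

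Finally, applying Section C.1 and Theorem 1 to the rule of Section C.2 gives $\phi_s^*\le3$. This completes the proof of Theorem 4. $\square$

## D. Low Dimension

Put $D=d-2$ and $G(r)=a(r)r$, where $a(r)=\min\{1,D/\|r\|^2\}$. In Proposition 1, $d\Delta_k=\|G\|^2-2\langle z_k,G\rangle$, with $G$ evaluated at $z_k+w_k-w$.

**Lemma 4.** *For each fixed $w$, $\mathbb E\exp(d\Delta_k/14)\le1$.*

*Proof.* Inside the ball $\|r\|^2\le D$, the Jacobian $\nabla G$ equals $I$. Outside it, the eigenvalues are $a$ with multiplicity $d-1$, and $-a$ with multiplicity one. So $G$ is 1-Lipschitz.

For $h=1/7$, the map $z\mapsto z+hG(z+w_k-w)$ is therefore a bi-Lipschitz bijection. Changing variables, as in Ramer (1974), gives
$$\mathbb E\exp\Big(-h\langle z_k,G\rangle-\tfrac{h^2}2\|G\|^2+\log\det(I+h\nabla G)\Big)=1.$$
We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Also $a\le 1$, $d\le3D$ and $\|G\|^2\le aD$. Hence
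$$\log\det(I+h\nabla G)\ge haD-h^2a^2d\ge h(1-3h)\|G\|^2.$$
The exponent is thus at least $\frac h2\big(\|G\|^2-2\langle z_k,G\rangle\big)=d\Delta_k/14$. $\square$

**Proof of Proposition 1.** Let $Z=\sqrt d+\sqrt{2\log(2K/\delta)}$. By (G3), all $\|z_k\|\le Z$ except with probability $\delta/2$. Since $\|G\|\le Z$, the function $w\mapsto d\sum_k\Delta_k$ is then $4KZ$-Lipschitz.

Suppose $w$ is at distance at least $3KZ$ from every $w_k$. Then each $\|G\|\le d/(2KZ)$, and $d\Delta_k\le3Z\|G\|$. So $\sum_k\Delta_k\le3/2$.

The remaining $w$ lie in $K$ fixed balls of radius $3KZ$. These balls have a $1/(KZ)$-net with $M\le K(9K^2Z^2)^d$ points. By independence, Lemma 4 and Markov's inequality,
$$d\sum_k\Delta_k\le14\log(2M/\delta)$$
at every net point, except with probability $\delta/2$. Moving from the net to $w$ adds at most 4. Since $\log M=O(d\log(Kd/\delta))$, the claim follows. $\square$
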